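# Fed-Split: The Optimal Trade-off between Regret and Total Communication in Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, what $M$ agents can gain by cooperating in an episodic tabular MDP when all of them together may post at most $B$ bits. With $S$ states, $A$ actions, horizon $H$ and a large number $T$ of episodes per agent, the minimax regret per agent is $\widetilde\Theta(\sqrt{H^3SAT/\sigma})$. The speed-up $\sigma$ equals $1$ for $B\ll SH$ and $\min\{M,\ A+B/(SH)\}$ for $B\gg SH$. In particular, up to $A$ agents obtain a full linear speed-up from $\widetilde O(SH)$ bits *in total*, roughly the cost of writing down one policy. By contrast, if all agents must play a common policy, as in Fed-UCBVI, a linear speed-up requires $\widetilde\Omega(MSAH)$ bits. Our main tool is a method for designing exploration when the estimated value of each action is known to only one agent.

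## 1 INTRODUCTION

In federated reinforcement learning (FRL), $M$ agents interact with separate copies of an environment and exchange summaries of what they see. The usual goal is a *linear speed-up*: regret $\widetilde O(\sqrt{H^3SAT/M})$ per agent, as if all data were pooled.

Fed-UCBVI (Labbi et al., 2024) attains this rate with a number of synchronizations that barely depends on $M$. Each agent uses its own counts to predict what the others have observed, and stays silent until an update is needed. The number of *bits* still grows linearly with $M$, because every agent uploads a Q-table at every synchronization. Labbi et al. leave the communication lower bound open and propose reducing the communication cost as future work.

We answer both questions, measured in bits, for homogeneous agents. The best possible speed-up has three regimes.

1. Below about $SH$ bits, cooperation does not help.
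2. At $\widetilde O(SH)$ bits, the speed-up jumps to $\min\{M,A\}$. It stays there until the budget reaches about $SAH$.
3. Beyond that point, each further $SH$ bits are worth one more agent.

**Table 1: Total number of bits for a linear speed-up.**

| Protocol | Result | Bits |
|---|---|---|
| Common policy | Fed-UCBVI (Labbi et al., 2024) | $\widetilde O(MS^2A^2H^2)$ |
| Common policy | FedQ-Advantage (Zheng et al., 2025) | $\widetilde O(M^2S^2AH^3)$ |
| Common policy | Theorems 5.1 and 5.3 | $\widetilde\Omega(MSAH)$ and $\widetilde O((M+SH)SAH)$ |
| General, $M\le A$ | **Theorem 5.2** | $\widetilde\Theta(SH)$ |
| General, $M\gg A$ | **Theorem 5.2** | $\widetilde\Theta(MSH)$ |

*The first two entries multiply the leading term of the number of rounds by the size of a round. The lower bounds apply once $M$ exceeds a polylogarithmic factor.*

In a bandit, agents can divide the arms among themselves and report only the winners. In an MDP, an agent can reach the actions assigned to it only by taking other agents' actions, whose values it does not know. Sending either the Q-table or the transition model would exceed the budget. Our contributions address this difficulty:

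- We propose Fed-Split, which attains the optimal trade-off in all of $S,A,H,M$ and $B$. To our knowledge, it is the first FRL algorithm whose total communication for a linear speed-up is only polylogarithmic in $M$ and $A$, for $M\le A$.
- We show that dividing the state-action-step triples at random among the agents loses only logarithmic factors, provided that $\widetilde O(SH)$ well-chosen values are made public (Lemma 4.2).
- We prove matching lower bounds for arbitrary interactive protocols, and a stronger lower bound for common-policy protocols.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the algorithm, and Section 5 the lower bounds and the resulting trade-off. Complete proofs are in the supplementary materials.

## 2 RELATED WORK

**Reinforcement Learning.** The single-agent minimax regret is $\widetilde\Theta(\sqrt{H^3SAT})$ (Azar et al., 2017; Domingues et al., 2021). We use two established techniques: policy elimination (Qiao et al., 2022), and pessimism, under which only an optimal policy needs to be covered (Jin et al., 2021).

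**Federated Reinforcement Learning.** Linear speed-up with logarithmically many rounds was obtained by Zheng et al. (2024, 2025), Labbi et al. (2024) and Zhang et al. (2025), and for linear MDPs by Liang et al. (2026). With a generative model, Salgia and Chi (2024) show that Q-learning with intermittent averaging needs $\widetilde\Omega(SA/(1-\gamma))$ bits per agent, and give a matching algorithm. Ziomek et al. (2022) study one-round offline estimation.

**Distributed Bandits.** Splitting arms among agents appears in Hillel et al. (2013) and Wang et al. (2020). Wang et al. and Amani et al. (2023) prove lower bounds on what each agent must receive, which are the closest precedents for Theorem 5.1(a). Parts (b) and (c) adapt the distributed data-processing arguments of Shamir (2014) and Braverman et al. (2016).

**Tools.** Cutting planes were used to save communication by Vempala et al. (2020) and Blikstad et al. (2022). Rounding to a randomly shifted grid is taken from replicable learning (Impagliazzo et al., 2022). Our sample-and-halve recursion follows ideas of Clarkson (1995) and Cohen et al. (2015). Lemma C.3 uses a projection argument familiar from $\ell_1$ row sampling (Cohen and Peng, 2015).

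## 3 SETTING

### 3.1 Federated Reinforcement Learning

**Policy and Value Functions.** All agents face the same unknown MDP, with step-dependent kernel $P$, deterministic rewards $r\in[0,1]$ and a fixed initial state $s_1$. Let $X$ be the set of triples $x=(s,a,h)$, with $s=s_1$ when $h=1$. For a policy $\pi$, let $d^\pi(x)$ be the probability of visiting $x$. Its value is $V^\pi=\langle d^\pi,r\rangle$, and $\operatorname{gap}(\pi)=V^\star-V^\pi$. We write $d^\star$ for the occupancy of a fixed optimal policy.

**Learning Protocol.** In episode $t\in[T]$, agent $i$ plays a policy $\pi^i_t$ based on its own observations, a shared random seed and a public board. In a *common-policy protocol*, all agents play the same deterministic Markov policy, determined by the board and the seed. This is the protocol of Labbi et al. (2024).

**Federated Regret.** Performance is measured by
$$\mathfrak R(T)=\frac1M\sum_{i=1}^M\sum_{t=1}^T\operatorname{gap}(\pi^i_t).$$

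### 3.2 Communication Cost

Between episodes, the agents take turns in a fixed cyclic order. On its turn, an agent either stays silent or posts a message, which the server shows to everyone. A message is charged once, for its content *and for the index of its turn*, so information carried by timing is paid for.

A protocol has *budget* $B$ if its final board is always encoded in $B$ bits. The lower bounds use only that, for each seed, at most $2^B$ boards are possible.

Throughout, $L=\log(2SAHMT)$, tildes hide powers of $L$, and $C$ is an absolute constant that may change from line to line.

## 4 FED-SPLIT ALGORITHM

The algorithm takes an integer $1\le k\le\max\{1,M/A\}$. Put $g=\lceil A/M\rceil$. For suitable constants $C_0,C_1,C_2$, define
$$\Gamma=C_0SHL^6,\qquad \theta=\frac1{C_1H\Gamma},\qquad \eta_0=\frac1{\sqrt{kT}},\qquad \iota=\frac{\eta_0}{C_1H},$$
$$\eta_n=C_2\Big(H\sqrt{\frac{L\Gamma}{kn}}+\frac{HL\Gamma}{n}\Big)\quad(n\ge1).$$

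Using the seed, give each triple an independent uniform label $\alpha\in[A]$, and let $X_\alpha$ be the set of triples with label $\alpha$. Assign each label to $k$ agents, its *holders*, so that no agent holds more than $g$ labels.

Most exchanges have the following form. Polynomially many candidates are listed in a public order, and a holder posts the first candidate with a given property. This takes one message of $O(L)$ bits.

**Shared Simulator.** The agents first agree on a rough model without transmitting it. They play the same policies and round their statistics. One agent speaks only when the rounding might be ambiguous.

**Lemma 4.1.** *There is a procedure that, with high probability, posts $O(L)$ messages, costs each agent regret $\widetilde O((SAH/\theta)^C\eta_0^{-1/2})$, and leaves all agents with the same kernel $\bar P$. The entries of $\bar P$ are at least $e^{-O(L)}$, and its occupancies $\bar d^\pi$ satisfy the following. For every Markov policy $\pi$ and every $f\ge0$ with $\sum_h\max_{s,a}f(s,a,h)\le F$,*
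$$\text{each of }\langle d^\pi,f\rangle,\ \langle\bar d^\pi,f\rangle\text{ is at most twice the other plus }F\theta\,(\eta_0+\operatorname{gap}(\pi)).\tag{1}$$

The algorithm then runs epochs $n=1,2,4,\dots$, of $gn$ episodes each. It maintains estimated action gaps $c(x)\in[0,H]$, called *costs*, which are initially zero. The cost $c(x)$ is known to the holders of $x$. One zero-cost *greedy* action at each $(s,h)$ is public. An epoch has three stages, in which we write $\eta=\eta_n$.

**Synchronization.** Let $\mathcal F$ be the set of $\bar P$-occupancies $\phi$ with $\langle\phi,c\rangle\le3\eta$. The agents divide the work of covering $\mathcal F$, although none of them need know this set.

**Lemma 4.2.** *There is a randomized procedure that posts pairs $(x,c(x))$. It produces a set $\mathcal C$ of triples with public costs, and demands $\ell(x)>0$ known to the holders of $x$. For given $(\bar P,c)$, its output does not depend on the labels. If the labels are independent of $(\bar P,c)$, then with high probability it posts $O(SHL^3)$ pairs, and:*

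1. *$\sum_x\phi(x)/\ell(x)\le\Gamma$ for every $\phi\in\mathcal F$;*
2. *for every label $\alpha$, some $\phi_\alpha\in\mathcal F$ supported on $\mathcal C\cup X_\alpha$ satisfies $\phi_\alpha\ge\ell$ on $X_\alpha$.*

**Data Collection.** Each holder of $\alpha$ finds such a $\phi_\alpha$ by linear programming and plays its Markov policy for $n$ episodes. Agents play greedily in any remaining episodes.

Put $\rho=32\theta\eta$. If $\ell(x)\ge\rho$, each holder of $x$ keeps its first $\lfloor n\ell(x)/8\rfloor$ transitions from $x$ in this epoch. Otherwise it keeps none. Let $N(x)$ be $k$ times this quota.

**Policy Update.** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, the holders of each $x=(s,a,h)$ use the kept samples to compute
$$\hat Q(x)=\Big[r(x)+\hat P_x\hat V_{h+1}-C\sqrt{\frac{L\operatorname{Var}_{\hat P_x}(\hat V_{h+1})}{N(x)}}-\frac{CHL}{N(x)}\Big]_+,$$
approximated from below by a nonnegative multiple of $\iota$, with error at most $2\iota$. They set $\hat Q(x)=0$ if $N(x)=0$. When $k>1$, they do this by posting their first two sample moments. When $k=1$, they post nothing.

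For each state, the pairs (value, action) are listed by decreasing value. One message then announces $\hat V_h(s)=\max_a\hat Q(s,a,h)$ and a greedy action. The new cost is $c(x)=\hat V_h(s)-\hat Q(x)$.

**Communication Cost.**

**Lemma 4.3.** *Fed-Split can be run with budget $O(SHL^5)$ if $k=1$, and $O(SHL^5+kSAHL^2)$ in general.*

*Proof.* There are $O(L)$ epochs, and every message has $O(L)$ bits. With high probability, an epoch uses $O(SHL^3)$ messages, plus $k|X|$ if $k>1$. The agents stop posting if the budget would be exceeded. $\square$

**Regret Bound.**

**Theorem 4.1.** *Fed-Split satisfies*
$$\mathbb E\,\mathfrak R(T)=\widetilde O\Big(\sqrt{H^3S\,gT/k}+(SAH)^C(kT)^{1/4}\Big).$$
*For $M\le A$, the leading term is $\widetilde O(\sqrt{H^3SAT/M})$ and the budget is $O(SHL^5)$.*

*Sketch of the proof.* We maintain two facts: cheap policies are nearly optimal, and an optimal policy is cheap. The first bounds the gap of every policy played by $O(\eta_n)$. The second places an optimal policy in $\mathcal F$, so Lemma 4.2 guarantees that it is covered. Pessimism then restores both facts at accuracy $\eta_{2n}$. Appendix D gives the full proof. $\square$

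## 5 LOWER BOUNDS AND OPTIMALITY

In this section $S\ge4$, $A\ge2$ and $H\ge3$.

**Theorem 5.1.** *Let $T\ge CSAH\log(2SHM)$. Every protocol with budget $B$ has $\mathbb E\,\mathfrak R(T)\ge C^{-1}\sqrt{H^3SAT/\sigma}$ on some MDP, where*

- *(a) $\sigma=1$, if $B\le SH/C$;*
- *(b) $\sigma=\min\{M,\ (A+\frac B{SH})\log2M\}$, for every $B$;*
- *(c) $\sigma=\min\{M,\ (1+\frac B{SAH})\log2M\}$, for common-policy protocols.*

Together with Section 4, this gives our main result.

**Theorem 5.2 (Optimal trade-off).** *For $T\ge(SAHM)^C$, the minimax expected regret over protocols with budget $B$ is*
$$\widetilde\Theta\Big(\sqrt{\frac{H^3SAT}{\sigma(B)}}\Big),\qquad
\sigma(B)=\begin{cases}1,&B\le SH/C,\\[2pt] \min\Big\{M,\ A+\dfrac B{SH}\Big\},&B\ge CSHL^5.\end{cases}$$

*Proof.* The lower bounds are Theorem 5.1(a) and (b). In the first regime, each agent runs the single-agent version of Fed-Split and posts nothing.

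In the second regime, take the largest admissible $k$ that Lemma 4.3 allows. Then $g/k\le CL^2A/\sigma(B)$. The second term of Theorem 4.1 is dominated by the first for the stated $T$. $\square$

The plateau has a simple interpretation. For speed-ups up to $A$, one specialized agent has enough data to recognize a good action, so few values need to be reported. For larger speed-ups, no single agent can do this, and estimates must be averaged.

**Theorem 5.3 (Common policies).** *For $T\ge(SAHM)^C$ and $B\ge S^2AH^2L^C$, the minimax expected regret over common-policy protocols is $\widetilde\Theta(\sqrt{H^3SAT/\sigma})$ with $\sigma=\min\{M,\ B/(SAH)\}$.*

## 6 CONCLUSION

We characterized the regret achievable with a given total number of bits, outside a polylogarithmic window around $B=SH$. Requiring a common policy multiplies the cost of a linear speed-up by at least about $A$, and by at least about $MA$ when $1\ll M\le A$.

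The result is information-theoretic. Fed-Split is not polynomial-time as described, and its burn-in is much larger than that of Fed-UCBVI. It uses a fixed initial state, a shared seed, and a model in which broadcasts are charged once and silence is free. The lower bounds apply to heterogeneous populations as well, since these include homogeneous ones. Extending the upper bound to the mixture heterogeneity of Labbi et al. remains open.

# Supplementary Materials

## A NOTATION

"With high probability" (w.h.p.) means with failure probability at most $e^{-C'L}$, where $C'$ can be made as large as needed. We use polynomially many such events, so their failure adds at most $1$ to the expected regret.

For distributions, $\operatorname{Hel}^2(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$. Recall that $\mathrm{TV}\le\operatorname{Hel}$ and $\operatorname{Hel}^2\le\min\{\mathrm{KL},\|p-q\|_1\}$.

The *outcome* of a visit to $x$ is the next state together with a Bernoulli$(r(x))$ bit drawn by the agent. A *model* $p$ assigns to each $x$ a law $p_x$ on the $2S$ outcomes. It determines occupancies $d^{\pi,p}$ and values $V^{\pi,p}$. The true model is also written $P$, and $\operatorname{Hel}^2(p,q)$ denotes the function $x\mapsto\operatorname{Hel}^2(p_x,q_x)$.

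## B SHARED SIMULATOR

This appendix proves Lemma 4.1. Put $R=32H/\theta$ and $K=C|X|L^2$.

**Queries.** A query consists of a deterministic policy $\pi$ and a resolution $w$. Put $w'=w/(16KS|X|)$. Every agent plays $\pi$ for $\lceil CL/w'^2\rceil$ episodes and computes the square root of the empirical frequency of each pair $(x,o)$. By the Chernoff bound in KL form, w.h.p. every entry is within $w'$ of $\sqrt{d^\pi(x)P_x(o)}$.

The seed supplies a uniformly shifted grid of spacing $w$. If one of agent 1's entries is within $2w'$ of the grid, agent 1 posts a signal and a new shift is drawn. Otherwise everyone rounds down. All agents then obtain the same table, which is within $2w$ of the truth.

Each shift is rejected with probability at most $2S|X|\cdot4w'/w=1/(2K)$. Over $K$ queries, the probability of at least $j$ signals is therefore at most $K^j(2K)^{-j}=2^{-j}$. So $O(L)$ signals suffice w.h.p.

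Let $\mathcal P$ be the set of models $p$ whose values $\sqrt{d^{\pi,p}(x)p_x(o)}$ match every past table to within the corresponding $2w$. It contains $P$ and only shrinks.

For unit vectors $u,u'$ and $t,t'\ge0$, we have $t\|u-u'\|\le2\|tu-t'u'\|$. Applying this to $\sqrt{P_x}$ and $\sqrt{p_x}$ gives, for every past query and every $p\in\mathcal P$,
$$d^\pi(x)\operatorname{Hel}^2(p_x,P_x)\le128Sw^2.\tag{2}$$

**Elimination.** Initially all deterministic policies are alive. At level $\zeta=1,\frac12,\frac14,\dots$, take $w=\zeta/(80H\sqrt{S|X|})$. While some alive policy satisfies
$$\sup_{p,q\in\mathcal P}\langle d^{\pi,q},\operatorname{Hel}^2(p,q)\rangle>\zeta^2,\tag{3}$$
query it. Then choose $p\in\mathcal P$ and eliminate every policy whose $p$-value is more than $(R+2H^2)\zeta$ below the best alive $p$-value. Stop after the first level with $\zeta^2\le\eta_0/R$. All choices follow fixed rules, so all agents make the same ones.

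**Number of queries.** Let $u(x)$ be the maximum of $w^2$ and the values $d^{\pi'}(x)$ over policies already queried at this level. Suppose that $d^\pi\le2u$ everywhere. By (2), for all $p,q\in\mathcal P$,
$$\langle d^\pi,\operatorname{Hel}^2(q,P)\rangle\le256S|X|w^2,\qquad\langle d^\pi,\operatorname{Hel}^2(p,q)\rangle\le1024S|X|w^2.$$
Lemma F.1 with $f=\operatorname{Hel}^2(p,q)$ and $F=2H$ then bounds the left side of (3) by $6144H^2S|X|w^2\le\zeta^2$.

Hence every query at least doubles some $u(x)$. There are $O(|X|L)$ queries per level, and at most $K$ in total.

**Regret.** When the queries of level $\zeta$ end, every alive $\pi$ has $\langle d^\pi,\operatorname{Hel}^2(p,P)\rangle\le\zeta^2$ for all $p\in\mathcal P$. Thus
$$|V^{\pi,p}-V^\pi|\le H\langle d^\pi,\operatorname{Hel}(p,P)\rangle\le H^2\zeta.$$
It follows that optimal policies survive, eliminated policies have gap above $R\zeta$, and survivors have gap at most $(R+4H^2)\zeta$. Level $\zeta$ therefore costs regret $\widetilde O((SAH)^CR/\zeta)$. The last level has $\zeta\ge\frac12\sqrt{\eta_0/R}$, which gives the stated bound.

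**Accuracy.** Take $p$ in the final set $\mathcal P$. Considering the last level at which a deterministic policy $\pi$ was alive shows that
$$\langle d^\pi,\operatorname{Hel}^2(p,P)\rangle\le(\eta_0+\operatorname{gap}(\pi))/R.$$
Both sides are affine in $d^\pi$, so this holds for all policies.

Choose $\bar P$ with every row within $\ell_1$-distance $\eta_0/(HR)$ of $p$, and with positive entries having $O(L)$ binary digits. Then $\langle d^\pi,\operatorname{Hel}^2(\bar P,P)\rangle\le4(\eta_0+\operatorname{gap}(\pi))/R$. Lemma F.1 gives (1). $\square$

## C EXPLORATION DESIGN

This appendix proves Lemma 4.2.

### C.1 Conic form

Let $D-1$ be the number of pairs $(s,h)$. Within this appendix, add a slack element $x_0$ to $X$ and give it a label, so that $|X|\le AD$. Define vectors in $\mathbb R^D$ by
$$v_x=\Big(e_{s,h}-\sum_{s'}\bar P(s'|x)e_{s',h+1},\ \frac{c(x)}{3\eta}\Big),\qquad v_{x_0}=(0,1),\qquad b=(e_{s_1,1},1),$$
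where $e_{s,H+1}=0$. The flow equations and the cost constraint give
$$\mathcal F=\Big\{\phi\ge0:\ \sum_x\phi(x)v_x=b\Big\}.$$
Since everyone knows $\bar P$, posting $(x,c(x))$ reveals the whole column $v_x$.

Let $\mathcal C_0$ consist of $x_0$ and the greedy triples. For $\mathcal C\supseteq\mathcal C_0$, let
$$\mathcal K_{\mathcal C}=\{W:\ v_x\cdot W\ge0\text{ for all }x\in\mathcal C\},\qquad\mathcal K=\mathcal K_X.$$
Let $W^0(s,h)=H-h+1$, with last coordinate $1$. For some public $\Lambda=e^{O(L)}$,
$$\|v_x\|,\|b\|,\|W^0\|\le\Lambda,\qquad v_x\cdot W^0\ge1,\qquad\|W\|\le\Lambda\,b\cdot W\ \text{ on }\mathcal K_{\mathcal C_0}.\tag{4}$$
For the last inequality, the greedy occupancy expresses $b$ as a combination of the columns in $\mathcal C_0$, with all weights at least $e^{-O(L)}$. Hence $0\le v_y\cdot W\le e^{O(L)}b\cdot W$ for $y\in\mathcal C_0$, and backward substitution bounds $W$.

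Define
$$\operatorname{load}_{\mathcal C}(\psi)=\max\Big\{\sum_x\psi(x)\,v_x\cdot W:\ W\in\mathcal K_{\mathcal C},\ b\cdot W=1\Big\}.$$
The functional $\operatorname{load}=\operatorname{load}_X$ is monotone and sublinear, and depends only on $\sum_x\psi(x)v_x$. Farkas' lemma gives the following fact.

> (5) If $\psi\ge0$ is supported on $\mathcal C$ and $\operatorname{load}_{\mathcal C}(\psi)\le t$, then some $\phi\in\mathcal F$ supported on $\mathcal C$ satisfies $\phi\ge\psi/t$.

### C.2 Cutting planes

**Lemma C.1.** *Let $w_1,\dots,w_m$ be public nonzero nonnegative combinations of columns, with $\log m=O(L)$. Let $G(W)=b\cdot W-\sum_j\log(w_j\cdot W)$, equal to $+\infty$ outside its domain. By posting $O(DL)$ columns, the agents find $\mathcal C\supseteq\mathcal C_0$ and a point $\tilde W$ in the interior of $\mathcal K$ with $G(\tilde W)\le\min_{\mathcal K_{\mathcal C}}G+1$.*

*Proof.* Start from the ball of radius $\Lambda m+1$ about the origin. At each step, let $W$ be the centroid of the current body.

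- If some $v_x\cdot W\le0$, the first such $x$ is posted, and we keep the half-space $\{W':v_x\cdot W'\ge0\}$.
- Otherwise, we record $W$ and keep $\{W':\nabla G(W)\cdot(W'-W)\le0\}$. If the gradient vanishes, we are done.

By Grünbaum (1960), a half-space bounded by a hyperplane through the centroid contains at most a fraction $1-1/e$ of a convex body's volume. Perform $CD\log(\Lambda m)$ steps. Let $\mathcal C$ be $\mathcal C_0$ together with the posted columns, and let $\tilde W$ be the best recorded point.

By (4), $G$ has a minimizer $W'$ on $\mathcal K_{\mathcal C}$. Optimality under scaling gives $b\cdot W'=m$, so $\|W'\|\le\Lambda m$. Put $t=1/(2\Lambda^2)$ and consider the ball of radius $t/\Lambda$ about $W'+tW^0$. It lies in the initial body. Its points satisfy $v_x\cdot W\ge v_x\cdot W'$ for all $x$, and hence $G(W)\le G(W')+1$.

No column cut removes a point of this ball. If no recorded point had value at most $G(W')+1$, then by convexity no gradient cut would either. This contradicts the decrease in volume. $\square$

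Taking $m=1$ and $w_1=\sum_x\psi(x)v_x$ gives $\min_{\mathcal K_{\mathcal C}}G=1-\log\operatorname{load}_{\mathcal C}(\psi)$. So for any public nonzero $\psi\ge0$ supported on public columns, $O(DL)$ further columns ensure
$$\operatorname{load}_{\mathcal C}(\psi)\le e\operatorname{load}(\psi).\tag{6}$$

### C.3 One random sample

Put $\epsilon=1/(C_3\sqrt L)$ for a large constant $C_3$, and $m=\lceil100D/\epsilon^2\rceil$. For a list $\mathcal T=(x_1,\dots,x_m)$, let $W_{\mathcal T}$ minimize
$$G_{\mathcal T}(W)=b\cdot W-\sum_j\log(v_{x_j}\cdot W)$$
over $\mathcal K$. The numbers $v_{x_j}\cdot W_{\mathcal T}$ are unique by strict convexity. Write $z_j(W)=(v_{x_j}\cdot W)/(v_{x_j}\cdot W_{\mathcal T})$. First-order optimality gives $b\cdot W_{\mathcal T}=m$ and
$$\sum_jz_j(W)\le b\cdot W\qquad\text{for all }W\in\mathcal K.\tag{7}$$
Therefore $G_{\mathcal T}(W)-G_{\mathcal T}(W_{\mathcal T})\ge\sum_j(z_j-1-\log z_j)$. If $W\in\mathcal K$ is within $2$ of the minimum value, it follows that
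$$e^{-3}\le z_j(W)\le5,\qquad\sum_j(z_j(W)-1)^2\le C,\qquad b\cdot W\le5m.\tag{8}$$

Let $\tilde W$ be the output of Lemma C.1 for $G_{\mathcal T}$, and put $u_x=v_x/(v_x\cdot\tilde W)$. Say that $x$ *passes* if
$$u_xu_x^\top\preceq\epsilon^2\Sigma_{\mathcal T},\qquad\text{where }\Sigma_{\mathcal T}=\sum_ju_{x_j}u_{x_j}^\top.$$
Define $\lambda_{\mathcal T}(x)=\mathbf 1\{x\text{ passes}\}/(v_x\cdot\tilde W)$. Once $\mathcal T$ is posted, a holder of $x$ can compute this privately.

**Lemma C.2.** *Let the entries of $\mathcal T$ be independent and uniform in a nonempty set $\mathcal B\subseteq X$. Then:*

- *(a) w.h.p., at least three quarters of $\mathcal B$ pass;*
- *(b) $\operatorname{load}(\mathbf 1_{\mathcal B}\,\mathbb E\lambda_{\mathcal T})\le A/4$.*

*Proof.* (a) The sets $\{x:v_x\cdot W>0\}$ form a class of VC dimension at most $D$. Since $m\ge C(D+L)$, w.h.p. their frequencies in $\mathcal T$ and in $\mathcal B$ all differ by at most $1/100$ (Vapnik and Chervonenkis, 1971). Fix such a $\mathcal T$.

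Draw $Z\sim\mathcal N(0,(\Sigma_{\mathcal T}+tI)^{-1})$. For small enough $t>0$, every failing $x$ has $\operatorname{Var}(u_x\cdot Z)>\epsilon^2$. It therefore belongs with probability at least $1/7$ to the set
$$\{x:u_x\cdot Z>\epsilon\}=\{x:v_x\cdot(Z-\epsilon\tilde W)>0\}.$$
On the other hand, $\mathbb E\sum_j(u_{x_j}\cdot Z)^2\le D$. So the expected frequency of this set in $\mathcal T$ is at most $D/(\epsilon^2m)\le1/100$. The failing fraction of $\mathcal B$ is thus at most $14/100$.

(b) Let $W^+=W_{\mathcal T+x}$ be the minimizer after appending $x$ to the list. We claim that $z:=u_x\cdot W^+\le2$ whenever $x$ passes.

Optimality of $W^+$ gives $G_{\mathcal T}(W^+)\le G_{\mathcal T}(\tilde W)+\log z$. Suppose that $z>2$, and put $W'=\tilde W+(W^+-\tilde W)/(z-1)\in\mathcal K$. By convexity, $G_{\mathcal T}(W')\le G_{\mathcal T}(\tilde W)+1$. So (8) applies to both $W'$ and $\tilde W$, and
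$$1=\big(u_x\cdot(W'-\tilde W)\big)^2\le\epsilon^2\sum_j\Big(\frac{z_j(W')-z_j(\tilde W)}{z_j(\tilde W)}\Big)^2\le C\epsilon^2.$$
This is false for large $C_3$, which proves the claim. Hence $\lambda_{\mathcal T}(x)\le2/(v_x\cdot W_{\mathcal T+x})$ for every $x$.

Now apply (7) to a list of $m+1$ independent uniform elements and take expectations. By exchangeability, for every $W\in\mathcal K$,
$$b\cdot W\ \ge\ \frac{m+1}{|\mathcal B|}\sum_{x\in\mathcal B}\mathbb E\,\frac{v_x\cdot W}{v_x\cdot W_{\mathcal T+x}}\ \ge\ \frac{m+1}{2|\mathcal B|}\sum_{x\in\mathcal B}(v_x\cdot W)\,\mathbb E\lambda_{\mathcal T}(x).$$
Since $|\mathcal B|\le AD$ and $m\ge8D$, part (b) follows. $\square$

### C.4 Constructing the demands

Start with $\mathcal B=X$ and repeat the following steps until $\mathcal B$ is empty.

1. Draw and post an odd number, of order $L$, of independent lists from $\mathcal B$. Each entry is obtained by posting the first member of $\mathcal B$ in a fresh public random order.
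2. Run Lemma C.1 for each list.
3. For $x\in\mathcal B$, compute the median of the values $\lambda_{\mathcal T}(x)$. If it is positive, call it $\lambda(x)$ and remove $x$ from $\mathcal B$. This step needs no communication.

By Lemma C.2(a), w.h.p. each iteration removes at least half of $\mathcal B$. There are then $O(L)$ iterations, $O(L^2)$ lists and $O(DL^3)$ posted columns.

Define a public vector $\nu$ by adding $1/(v_y\cdot\tilde W)$ to $\nu(y)$ for each occurrence of $y$ in a list, using that list's $\tilde W$. We claim that w.h.p.
$$\sum_x\frac{\phi(x)}{\lambda(x)}\le CDL^3\quad\text{for all }\phi\in\mathcal F,\tag{9}$$
$$\operatorname{load}(\lambda/A)\le CL,\qquad\operatorname{load}(\nu)\le CL^2,\tag{10}$$
$$\lambda(x)^2v_xv_x^\top\preceq\epsilon^2\sum_y\nu(y)^2v_yv_y^\top\quad\text{for all }x.\tag{11}$$

Each $\lambda(x)$ equals $1/(v_x\cdot\tilde W)$ for a list on which $x$ passes, which gives (11). It also gives $1/\lambda(x)\le v_x\cdot\sum_{\text{lists}}\tilde W$. Multiplying by $\phi(x)$, summing and using $b\cdot\tilde W\le5m$ proves (9).

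By Markov's inequality, $\lambda_{\mathcal T}(x)>4\mathbb E\lambda_{\mathcal T}(x)$ has probability at most $1/4$. So w.h.p. every median is at most $4\mathbb E\lambda_{\mathcal T}(x)$. By Lemma C.2(b), each iteration contributes at most $1$ to $\operatorname{load}(\lambda/A)$. By (7) and (8), each list contributes at most $e^3$ to $\operatorname{load}(\nu)$. This proves (10).

From now on, fix $\lambda$ and $\nu$ satisfying (9)–(11).

### C.5 Rerouting

**Lemma C.3.** *Let $(\chi_x)$ be independent centered variables with $|\chi_x|\le1$ and $\operatorname{Var}\chi_x\le q(x)$. W.h.p., there is a vector $\kappa$ with*
$$\sum_x\chi_x\lambda(x)v_x=\sum_x\kappa(x)v_x,\qquad|\kappa|\le C\sqrt L\,\nu+\tfrac12q\lambda.$$

*Proof.* Let $\Sigma=\sum_y(\nu(y)^2+q(y)\lambda(y)^2)v_yv_y^\top$. The columns span $\mathbb R^D$, so $\Sigma$ is invertible by (11). Put
$$Z=\Sigma^{-1}\sum_x\chi_x\lambda(x)v_x,\qquad\kappa(y)=\big(\nu(y)^2+q(y)\lambda(y)^2\big)\,v_y\cdot Z.$$
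The required identity holds by construction.

For a fixed vector $u$, the variable $u\cdot Z$ is a sum of independent centered terms with total variance at most $\|u\|_{\Sigma^{-1}}^2$. By (11), each term is at most $\epsilon\|u\|_{\Sigma^{-1}}$ in absolute value. Bernstein's inequality gives $|u\cdot Z|\le C\sqrt L\,\|u\|_{\Sigma^{-1}}$ w.h.p., with $C$ independent of $C_3\ge1$.

Apply this to $u=\nu(y)v_y$, whose norm is at most $1$, and to $u=\lambda(y)v_y$, whose norm is at most $\epsilon$. Taking $C_3\ge2C$ gives the bound on $\kappa$. $\square$

*Proof of Lemma 4.2.* Draw fresh public independent Bernoulli$(1/A)$ variables $\xi'_x$, and post the columns with $\xi'_x=1$. W.h.p. there are $O(D+L)$ of them. The vector $\psi=\nu+\xi'\lambda$ is now public. Lemma C.3 with $\chi=\xi'-1/A$ and $q=1/A$, followed by (10), gives
$$\operatorname{load}(\psi)\le\operatorname{load}\Big(\frac{3\lambda}{2A}+C\sqrt L\,\nu\Big)\le CL^{5/2}.$$
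Run Lemma C.1 once more to obtain (6). Let $\mathcal C$ consist of $\mathcal C_0$ and all posted columns. By (5), some $\phi'\in\mathcal F$ supported on $\mathcal C$ satisfies $\phi'\ge\psi/(CL^{5/2})$. None of these objects depends on the labels.

Fix a label $\alpha$ and let $\xi=\mathbf 1_{X_\alpha}$, an independent copy of $\xi'$. Conditionally on the set $\{\xi\ne\xi'\}$, the differences $\xi_x-\xi'_x$ on that set are independent random signs. Apply Lemma C.3 with $\chi=\xi-\xi'$ and $q=\mathbf 1\{\xi\neq\xi'\}\le\xi+\xi'$. W.h.p., the vector $\delta=(\xi-\xi')\lambda-\kappa$ satisfies
$$\sum_x\delta(x)v_x=0,\qquad\delta\ge\tfrac12\xi\lambda-C\sqrt L\,\psi,$$
and is supported on $\operatorname{supp}\psi\cup X_\alpha$. We intersect this event with the previous ones by a union bound, so the dependence of $\mathcal C$ on $\xi'$ is harmless.

For a large constant $C_4$, put
$$\phi_\alpha=\phi'+\frac{\delta}{C_4L^3},\qquad\ell=\frac{\lambda}{2C_4L^3}.$$
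Then $\phi_\alpha\ge\xi\ell\ge0$, so $\phi_\alpha\in\mathcal F$, and it is supported on $\mathcal C\cup X_\alpha$. This is property 2. Property 1 follows from (9). $\square$

## D REGRET ANALYSIS

### D.1 Proof of Theorem 4.1

Condition on the success of Lemma 4.1. That procedure does not use the labels, and its regret is the second term of the theorem.

**Step 1: Independence from the labels.** For every epoch, every triple and each of its $k$ holder positions, draw in advance an independent stack of transitions. A holder's successive visits reveal its stack in order.

Consider an ideal execution that reads each quota directly from these stacks. Its costs and demands do not depend on the labels, so Lemma 4.2 applies in each of its epochs. The real execution agrees with it until some quota is missed. Step 2 shows that w.h.p. this never happens.

We prove by induction that, at the start of epoch $n$,
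$$\operatorname{gap}(\pi)\le\langle d^\pi,c\rangle+\eta_n\ \text{ for all }\pi,\qquad\langle d^\star,c\rangle\le\eta_n.\tag{12}$$
This holds initially, since $c=0$ and $\eta_1\ge H$. Below we use $\eta_0\le\eta$, $\Gamma\ge H$ and $H^2\theta\le1/2$.

**Step 2: The policies played.** Let $\pi$ be the policy of some $\phi_\alpha$. By (12) and (1) with $F=H^2$,
$$\operatorname{gap}(\pi)\le7\eta+\tfrac12(\eta+\operatorname{gap}(\pi)),$$
so $\operatorname{gap}(\pi)\le15\eta$. The greedy policy has gap at most $\eta$.

If $x\in X_\alpha$ and $\ell(x)\ge\rho$, then (1) applied to the indicator of $x$ gives
$$d^\pi(x)\ge\ell(x)/2-8\theta\eta\ge\ell(x)/4.$$
Also $n\rho\ge32(C_2/C_1)L$. For $C_2\gg C_1$, the Chernoff bound shows that every quota is met w.h.p. For these triples, $N(x)\ge kn\ell(x)/16$.

**Step 3: Coverage.** By (1) and (12), $\langle\bar d^\star,c\rangle\le3\eta$, so $\bar d^\star\in\mathcal F$. Apply (1) to $f=\mathbf 1\{\ell\ge\rho\}/\ell$ and to $f=\mathbf 1\{\ell<\rho\}$. Property 1 of Lemma 4.2 gives
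$$U:=\sum_{N(x)>0}\frac{d^\star(x)}{N(x)}\le\frac{48\Gamma}{kn},\qquad\sum_{N(x)=0}d^\star(x)\le2\rho\Gamma+H\theta\eta\le65\Gamma\theta\eta.\tag{13}$$

**Step 4: Pessimism.** Let $c'$ be the updated costs. Put
$$e(x)=r(x)+P_x\hat V_{h+1}-\hat Q(x),\qquad\mathsf v(x)=\operatorname{Var}_{P_x}(\hat V_{h+1}).$$
The quotas are fixed before sampling, so $\hat V_{h+1}$ is independent of the stacks at step $h$.

We use two facts about $N\ge2$ independent samples in $[0,H]$ (Maurer and Pontil, 2009, Theorems 4 and 10). W.h.p., the error of their mean is at most $C(\sqrt{L\widehat{\operatorname{Var}}/N}+HL/N)$, and their empirical and true standard deviations differ by at most $CH\sqrt{L/N}$. By backward induction, $0\le\hat V_h\le V_h^\star$ and $0\le e\le H$. Moreover, for $N(x)>0$,
$$e(x)\le C\sqrt{L\mathsf v(x)/N(x)}+CHL/N(x)+2\iota.\tag{14}$$

The identity $\hat V_h(s)=c'(x)+r(x)+P_x\hat V_{h+1}-e(x)$ telescopes to
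$$\hat V_1(s_1)-V^\pi=\langle d^\pi,c'-e\rangle.$$
Put $Y=\langle d^\star,e\rangle$. Then $Y=\langle d^\star,c'\rangle+(V^\star-\hat V_1(s_1))$, a sum of two nonnegative terms. Hence (12) holds for $c'$ with $Y$ in place of $\eta_n$.

It remains to bound $Y$. Telescoping squares gives
$$\langle d^\star,\mathsf v\rangle\le\sum_xd^\star(x)\big(\hat V_h(s)^2-(P_x\hat V_{h+1})^2\big)\le2H\langle d^\star,c'+r\rangle\le2H(Y+H).$$
By (13), (14) and the Cauchy–Schwarz inequality,
$$Y\le C\big(\sqrt{LUH(Y+H)}+HLU+H\Gamma\theta\eta+H\iota\big).$$
Solving for $Y$ gives $Y\le C(1/C_1+1/C_2)\eta_n\le\eta_n/2\le\eta_{2n}$. This completes the induction.

**Step 5: Summation.** Epoch $n$ costs each agent at most $15gn\eta_n$. It starts only if $n=1$ or $gn\le2T$. The sum over epochs is at most $C(H\sqrt{L\Gamma gT/k}+gHL^2\Gamma)$, which proves the theorem. $\square$

### D.2 Proof of Theorem 5.3

The lower bound is Theorem 5.1(c). For the upper bound, agent 1 runs Appendix B on its own data. It posts each queried policy and its duration, so that everyone plays it, and finally posts $\bar P$. This takes $\widetilde O(S^2AH^2)$ bits.

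Next, let $k\le M$ agents hold every triple and post their moments in each epoch. This takes $\widetilde O(kSAH)$ bits and makes $c$ public. Let $\ell$ maximize $\sum_x\log\phi(x)$ over $\mathcal F$. First-order optimality gives $\sum_x\phi(x)/\ell(x)\le SAH$ on $\mathcal F$.

In each episode, use the seed to draw an action at every $(s,h)$ from the policy of $\ell$. This gives a common deterministic policy with the same expected occupancy and gap. Steps 2–5 apply with $g=1$ and $\Gamma=SAH$, and give leading regret $\widetilde O(\sqrt{H^3SAT/k})$. Take the largest $k$ within the budget. $\square$

## E LOWER BOUNDS

This appendix proves Theorem 5.1.

### E.1 Instances

The states are a waiting state $s_1$, two absorbing states called good and bad, and $S-3$ decision states. A *cell* is a decision state together with a step in $\{2,\dots,\lfloor H/2\rfloor+1\}$. There are $J=(S-3)\lfloor H/2\rfloor\ge SH/12$ cells. Choose the transitions from $s_1$ so that each episode visits exactly one uniformly random cell, whatever the actions.

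Given $z\in\{0,\dots,A\}^J$, action $a$ in cell $j$ leads to the good state with probability $\frac12+\Delta\mathbf 1\{a=z_j\}$, and to the bad state otherwise. The good state pays $1$ at each step after $\lfloor H/2\rfloor+1$, and all other rewards are zero. If $z_j\ne0$, every wrong choice in cell $j$ costs at least $H\Delta/4$. Our assumption on $T$ ensures $\Delta\le1/4$ below.

Let $\omega$ collect all random seeds and the sequence of cells visited by each agent. Call $\omega$ *typical* if every agent visits every cell between $T/(2J)$ and $2T/J$ times. This has probability at least $1/2$.

Agent $i$'s input $Z_i$ consists of independent Bernoulli stacks $Z_i^{j,a}$, one for each cell and action. Let $\tau$ be the final board. For fixed $\omega$, an agent's behavior is determined by its input and the board so far. Thus each event $\{\tau=\tau_0\}$ is a product set in $(Z_1,\dots,Z_M)$.

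### E.2 Proof of (a)

Draw $z$ uniformly from $[A]^J$ and take $\Delta^2=AJ/(128T)$. Fix a typical $\omega$ and an agent, with $n_j$ visits to cell $j$. Put $t_j=\lfloor n_j/(\lfloor A/2\rfloor+1)\rfloor$.

Say that the agent *opens* $(j,a)$ when it chooses this pair for the $(t_j+1)$-th time. At most $A/2$ actions are opened in each cell. Let $E$ be the event that it opens $(j,z_j)$ in at least $3J/4$ cells.

For each possible board $\tau_0$, consider the solitary learner that acts as this agent would if shown $\tau_0$. Let $E(\tau_0)$ be the corresponding event for that learner. Then $E\subseteq\bigcup_{\tau_0}E(\tau_0)$.

Let $\mathbb Q$ be the law under which the first $t_j$ entries of each of the agent's stacks in cell $j$ are made fair. Under $\mathbb Q$, until $z_j$ is opened, it remains uniform among the unopened actions, independently across cells. Its ranks in the opening orders can therefore be generated as independent uniform elements of $[A]$. Hoeffding's inequality gives $\mathbb Q(E(\tau_0))\le e^{-J/8}$.

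Moreover,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=(1+4\Delta^2)^{\sum_jt_j}\le e^{8\Delta^2T/A}=e^{J/16}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(E(\tau_0))\le e^{-J/32}$. If $B\le J/64$, a union bound over boards gives $\mathbb P(E)\le e^{-1/64}$.

Outside $E$, the agent errs on at least half its visits in at least $J/4$ cells, hence at least $T/16$ times. Its expected regret is at least $HT\Delta/C$. $\square$

### E.3 An information inequality

Fix $\omega$ and $z$, and put $I_{j,a}=\sum_iI(Z_i^{j,a};\tau)$. Independence of the stacks gives
$$\sum_{j,a}I_{j,a}\le I(Z_1,\dots,Z_M;\tau)\le B.\tag{15}$$

**Lemma E.1.** *Suppose that $z_j=0$ and $n\Delta^2\log2M\le1/C$. Change the mean of the first $n$ entries of every agent's stack $(j,a)$ to $\frac12+\Delta$. For each $i$, the law of $(\tau,Z_i)$ changes in total variation by at most*
$$0.01+C\sqrt{n\Delta^2\log(2M)\,(1+I_{j,a})}.$$

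*Proof.* For one agent, the log-likelihood ratio is a sum of $n$ independent terms of size $O(\Delta)$ and mean $O(\Delta^2)$. Its absolute value is at most $C\Delta\sqrt{n\log2M}$, outside an event of probability at most $1/(200M)$ under either law.

Replace the likelihood ratio by $1$ on that event and renormalize. Call the result $R_i$. Doing this for all agents changes the alternative law by at most $0.01$ in total variation. It also ensures
$$|R_i-1|\le\gamma:=C\Delta\sqrt{n\log2M}\le\tfrac12.$$

By the product-set property, the likelihood ratio of $(\tau,Z_i)$ is now $R_i\prod_{i'\ne i}\mathbb E[R_{i'}\mid\tau]$, with expectations under the original law. Each factor has mean $1$, and $-\log u\le1-u+(u-1)^2$ for $u\ge\frac12$. The KL divergence from the original law to the modified alternative is therefore at most
$$\gamma^2+\sum_{i'\ne i}\mathbb E\big(\mathbb E[R_{i'}\mid\tau]-1\big)^2\le\gamma^2+2\gamma^2I_{j,a}.$$
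The last step applies Pinsker's inequality to the conditional law of $Z_{i'}^{j,a}$ given $\tau$. A second application of Pinsker's inequality finishes the proof. $\square$

### E.4 Proof of (b) and (c)

Draw the $z_j$ independently: $z_j=0$ with probability $\frac12$, and $z_j$ is otherwise uniform in $[A]$. By (15), the average over $(j,a)$ of $\mathbb E[I_{j,a}\mid z_j=0]$ is at most $2B/(AJ)$. Choose
$$\Delta^{-2}=Cn\log(2M)\Big(1+\frac B{AJ}\Big).\tag{16}$$
By Jensen's inequality, the average distance in Lemma E.1 is then at most $1/4$.

**Part (b).** Fix a typical $\omega$ and take $n=\lceil2T/J\rceil$. No later stack entry is ever read, so the change in Lemma E.1 has the same effect as setting $z_j=a$.

Consider the fraction of agent $i$'s visits to $j$ in which it plays $a$. When $z_j=0$, its average over $a$ is $1/A\le1/2$. When $z_j=a$, its average expectation is therefore at most $3/4$. The regret is at least $HT\Delta/C$, and (16) gives the bound with $\sigma=(A+B/(SH))\log2M$.

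For $\sigma=M$, compare the complete observations of all agents instead. Their KL divergence is at most $C\Delta^2$ times the expected number of plays of $(j,a)$ when $z_j=0$. Its average over $a$ is at most $C\Delta^2MT/(AJ)$. Take $\Delta^2=AJ/(CMT)$ and repeat the argument.

**Part (c).** Put $t_0=T/(\lfloor A/2\rfloor+1)$ and $n=\lceil4T/(AJ)\rceil$. Let $E_{j,a}$ be the event that the common policy prescribes $a$ at $j$ in more than $t_0$ episodes. It is determined by $\tau$ and the seed, and holds for at most half of the actions. Under the changed laws of Lemma E.1, its average probability is thus at most $3/4$.

Couple the changed law with the true law for $z_j=a$ until some agent plays $(j,a)$ more than $n$ times. The cell visited in an episode is independent of that episode's policy. So, before $E_{j,a}$ occurs, each agent's number of plays of $(j,a)$ is dominated by a Binomial$(\lfloor t_0\rfloor,1/J)$ variable, whose mean is at most $n/2$. By the Chernoff bound and our assumption on $T$, the coupling fails before $E_{j,a}$ with probability at most $0.01$.

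Hence, when $z_j=a$, the event $E_{j,a}$ fails with average probability at least $0.24$. In that case, cell $j$ contributes at least $H\Delta/(4J)$ to the gap in at least $T/2$ episodes. Summing over cells gives regret at least $HT\Delta/C$. Together with (16) and the bound for $\sigma=M$, this proves (c). $\square$

## F TECHNICAL LEMMA

**Lemma F.1.** *Let $p,q$ be models, $\pi$ a Markov policy, and $f\ge0$ with $\sum_h\max_{s,a}f(s,a,h)\le F$. Each of $\langle d^{\pi,p},f\rangle$ and $\langle d^{\pi,q},f\rangle$ is at most twice the other plus $8HF\langle d^{\pi,q},\operatorname{Hel}^2(p,q)\rangle$.*

*Proof.* Write $p_x-q_x=(\sqrt{p_x}-\sqrt{q_x})^2+2\sqrt{q_x}(\sqrt{p_x}-\sqrt{q_x})$. For $0\le V\le F$, the Cauchy–Schwarz inequality gives
$$|p_xV-q_xV|\le F\operatorname{Hel}^2+2\sqrt{F\,q_xV}\,\operatorname{Hel}\le\frac{q_xV}{2H}+4HF\operatorname{Hel}^2,$$
where $\operatorname{Hel}=\operatorname{Hel}(p_x,q_x)$. Apply this to the value functions of $\pi$ for reward $f$ in model $p$, and unroll the resulting inequalities under $q$. The two bounds follow from $(1+\frac1{2H})^H\le2$ and $(1-\frac1{2H})^H\ge\frac12$. $\square$
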